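# Edge–triangle cascades can break the one-half barrier on a fixed closed manifold exactly in dimensions five and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold cascades on graphs obey a classical barrier: with bounded degrees and a bounded seed, a cascade stays bounded if each vertex needs more than half of its neighbors to be active. We ask what replaces this barrier in the simplicial threshold model of Kılıç and Taylor, where a vertex averages, with weights $\alpha_k$, the fractions of its $k$-simplices that are active. We prove that bounded seeds can trigger arbitrarily large cascades on bounded-degree complexes exactly when the threshold is below $T^*=1-\max_k k\alpha_k/(k+1)$. For a mixture of edges and triangles, $T^*$ can be as large as $5/7$, although edges alone stop at $1/2$ and triangles alone at $1/3$. For such mixtures we also find the exact barrier when the ratio of triangle degree to edge degree varies by at most a given factor. Finally, we fix a closed, connected, piecewise-linear manifold. In dimension at most four, its triangulations obey the one-half barrier for every edge–triangle mixture. In dimension at least five, suitable bounded-degree triangulations are saturated from the neighborhood of one vertex at any prescribed threshold below $T^*$.

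## I. Introduction

The adoption of a convention, the failure of a component and the firing of a neuron are often modeled by one rule: a unit activates when a large enough share of its surroundings is active [1]. A basic question is how demanding this rule can be while a local disturbance still spreads arbitrarily far. On bounded-degree graphs, Morris [2] showed that the critical fraction never exceeds $1/2$, a value that a path already attains.

Many interactions, however, involve groups. Kılıç and Taylor [3] introduced a simplicial threshold model (STM) in which a vertex computes the active fraction of its edges, the active fraction of its triangles, and so on, and compares a weighted average of these fractions with a threshold $T$. Extending [4], they found the thresholds at which wavefronts travel along the "geometrical channels" formed by ring lattices. If triangles have weight $\Delta$, the critical value on a noiseless channel is $(1-\Delta)/2+\Delta/3$, so triangles make propagation harder. Yet their supplement notes that one bifurcation line tilts upward with $\Delta$ on irregular substrates. This suggests a question: *what is the largest threshold that an STM cascade can overcome, and which geometries allow it?*

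Earlier theory does not settle this. Bounds equal to the reciprocal of the group size go back to the critical path theorem of Kajii and Morris [5] and its translation to interaction games [6]. These arguments give each group one weight, shared by its members. The STM instead normalizes each dimension separately, so different vertices trade edges against triangles at different rates. In multiplex networks, layers can cooperate when a vertex needs to pass its threshold in just one layer [7], but the STM takes an average and not a maximum. Optimization over all networks has been studied for pairwise games with more than two actions [8], and cascade conditions are known for random hypergraphs [9]; see [10] for a recent survey. We know of no earlier determination of the extremal STM threshold.

Here we determine it for all weights. The channel turns out not to be optimal, and mixing edges with triangles can beat Morris's bound. We then find exactly how much degree heterogeneity a given improvement requires.

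Our main result concerns substrates that triangulate a fixed closed manifold. For cascades driven by edges and triangles, the one-half barrier holds through dimension four, while the unrestricted optimum is reached in every dimension from five onward. The obstruction in dimension four combines the rigidity of vertex links with a face-number inequality. The construction in higher dimensions simulates an extremal complex inside the manifold by subdividing edges.

## II. Results

### A. STM cascades and their ceiling

Let $X$ be a finite simplicial complex, and let $d_i^k$ be the number of $k$-simplices containing vertex $i$. Superscripts on vertex quantities denote dimensions. The *degree* of $i$ is $d_i^1$.

Fix nonnegative weights $\alpha_1,\dots,\alpha_\kappa$ with sum $1$. For an inactive vertex $i$, let $f_i^k$ be the fraction of its $k$-simplices whose other $k$ vertices are all active, with $f_i^k=0$ if $d_i^k=0$. Initially a seed set $S$ is active. At each time step, every inactive vertex whose *exposure* satisfies

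$$R_i=\sum_{k=1}^{\kappa}\alpha_k f_i^k>T \tag{1}$$

becomes permanently active. For $\kappa=2$ we write $\alpha_1=1-\Delta$ and $\alpha_2=\Delta$. As in [3], a cascade *saturates* if all vertices become active, and *cluster seeding* at a vertex takes its neighbors as the seed. A *clique complex* is one in which every set of pairwise adjacent vertices is a simplex.

A class of complexes **sustains** $T$ if it has arbitrarily large cascades for which the maximum degree and the seed size stay bounded. Its **ceiling** is the supremum of the thresholds it sustains.

The benchmark is the clique complex of a long ring in which each vertex has $K\ge\kappa$ neighbors on either side. A vertex just ahead of the wavefront lies in $(k+1)\binom Kk$ simplices of dimension $k$, of which $\binom Kk$ are active. These channels therefore sustain every threshold below

$$T_{\rm ch}=\sum_k\frac{\alpha_k}{k+1}=1-\sum_k\frac{k\,\alpha_k}{k+1}. \tag{2}$$

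For $\kappa=2$, this is the threshold $T_0^{WFP}$ of [3] without non-geometric edges.

### B. Mixing dimensions raises the ceiling

We begin with an example. Take vertices $u_\theta,z_\theta$ for $\theta\in\mathbb Z_N$, with $N\ge40$. Join $u_\theta$ to $u_{\theta\pm1}$ and $u_{\theta\pm2}$. Join $z_\theta$ to $u_{\theta-1}$, to $u_\theta$, and to the ten vertices $u_{\theta+3},u_{\theta+6},\dots,u_{\theta+30}$. Form the clique complex and set $\Delta=3/7$. If the 30 positions before $\theta$ are active, the exposures are at least as follows.

| Vertex | $f^1$ | $f^2$ | $R$ |
|---|---|---|---|
| $u_\theta$ | $12/16$ | $1/5$ | $18/35$ |
| $z_\theta$, once $u_\theta$ is active | $2/12$ | $1$ | $11/21$ |

Both exposures exceed $1/2$, so this ring saturates at $T=1/2$, whereas $T_{\rm ch}=3/7$. The vertices $z_\theta$ are activated mainly by a triangle and pass on active edges. The vertices $u_\theta$ do the reverse. Taken to its limit, this division of labor replaces the sum in Eq. (2) by a maximum.

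**Theorem 1.** *The class of all finite simplicial complexes sustains $T$ if and only if*

$$T<T^*:=1-\max_{1\le k\le\kappa}\frac{k\,\alpha_k}{k+1}. \tag{3}$$

*Every $T<T^*$ is sustained by rotation-invariant clique complexes on a ring. If $T\ge T^*$ and $k$ attains the maximum, then on any complex at most $\sum_{i\in S}d_i^k$ vertices outside the seed become active.*

See Methods sections 'Counting simplices along a cascade' and 'Ring complexes with prescribed exposures'. For edges and triangles,

$$T^*=\min\left\{\frac{1+\Delta}{2},\ 1-\frac{2\Delta}{3}\right\}.$$

This exceeds $1/2$ for $0<\Delta<3/4$ and peaks at $5/7$ when $\Delta=3/7$. For general $\kappa$, equalizing the terms in Eq. (3) gives the largest ceiling, $1-(\kappa+\sum_{k\le\kappa}1/k)^{-1}$, which tends to $1$ as $\kappa$ grows.

### C. Degree heterogeneity determines the possible gain

Let $\mathcal X_H$ be the class of complexes in which every vertex lies in a triangle and the ratios $r_i=d_i^2/d_i^1$ satisfy $\max_i r_i\le H\min_i r_i$.

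**Theorem 2.** *Let $\kappa=2$, $0<\Delta<1$ and $H\ge1$. Put $A=(1-\Delta)/2$ and $B=2\Delta/3$. Then $\mathcal X_H$ sustains $T$ if and only if $T<T_{\rm ch}+g$, where $g$ is the unique solution in $[0,\min\{A,B\})$ of*

$$H=\frac{1+g/q}{1-g/p},\qquad p=\min\{B,\,A+g\},\qquad q=\min\{B/2,\,A-g\}. \tag{4}$$

See Methods section 'The ceiling under bounded heterogeneity'. This ceiling increases from $T_{\rm ch}$ at $H=1$ toward $T^*$ as $H\to\infty$. Since $p\le B$ and $q\le B/2$, Eq. (4) gives

$$T_{\rm ch}+g\ \le\ \frac12+\frac\Delta2\cdot\frac{H-2}{H+2},$$

with equality when $\Delta\le1/3$. Thus some mixture breaks the one-half barrier in $\mathcal X_H$ exactly when $H>2$.

### D. High-dimensional manifolds reach the ceiling

The preceding complexes need not resemble any smooth space. From now on, a *manifold* is closed, connected and piecewise linear, and its triangulations are combinatorial, so that vertex links are spheres.

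**Theorem 3.** *Fix the weights, a threshold $T<T^*$ and an integer $D$. There is a constant $C$ with the following property. Every triangulated manifold $X$ of dimension $n\ge2\kappa+1$ and maximum degree at most $D$ has a subdivision $X^*$ such that:*

1. *$X^*$ is a clique complex of maximum degree at most $C$;*
2. *each simplex of $X$ is cut into at most $C$ simplices;*
3. *cluster seeding in $X^*$ at any original vertex of $X$ saturates $X^*$.*

See Methods section 'Simulating a cascade inside a manifold'. Edgewise subdivision [11] gives every manifold arbitrarily large triangulations of bounded degree. Hence the triangulations of any fixed manifold of dimension at least $2\kappa+1$ have ceiling $T^*$.

### E. Low-dimensional manifolds do not

**Theorem 4.** *Let $M$ be a manifold of dimension $n$.*

*(a) Suppose $\kappa=2$, $n\le4$ and $T\ge1/2$. On any triangulation of $M$ with maximum degree at most $D$, every cascade has at most $C(|S|+1)$ vertices, where $C$ depends only on $M$, $D$ and $\Delta$.*

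*(b) Suppose $2\le\kappa\le n\le2\kappa$, that $\alpha_{\kappa-1}>0$, and that $k=\kappa$ attains the maximum in Eq. (3). Then the ceiling of the triangulations of $M$ is strictly below $T^*$.*

See Methods section 'Rigidity and face numbers'. Part (b) applies to equal weights, so the dimension $2\kappa+1$ in Theorem 3 cannot be lowered in general for any $\kappa\ge2$. For $\kappa=2$, the ceiling is below $T^*$ by part (a) when $0<\Delta<3/4$, and by part (b) when $3/7\le\Delta<1$. This gives the following dichotomy.

**Corollary.** *Let $\kappa=2$ and $0<\Delta<1$, and let $M$ be a manifold of dimension $n\ge2$. The triangulations of $M$ have ceiling $T^*$ if and only if $n\ge5$. When $\Delta<3/4$, they sustain $T=1/2$ if and only if $n\ge5$.*

## III. Discussion

On regular channels, giving weight to triangles lowers the threshold that a wavefront can overcome [3]. We have shown that on other substrates the same change raises it beyond what any graph allows. The cause is the separate normalization in Eq. (1). Each dimension imposes its own accounting constraint, but different vertices can bear the cost of different constraints.

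Geometry limits this division of labor. A triangulated 4-manifold must have many triangles around each vertex, because its links are rigid. Yet none of its subcomplexes has many more than four triangles per edge. The constant in both statements is four, and this match preserves the one-half barrier.

Our results are extremal. The constructions use large, though bounded, degrees, and they say nothing about typical or empirical complexes. We have not determined the exact ceilings for manifolds of dimensions three and four. We also leave open whether 4-manifolds can break the barrier when their topology is allowed to grow with their size.

## IV. Methods

### A. Counting simplices along a cascade

Let $U$ be the set of non-seed vertices that eventually activate. Let $F_k$ be the number of $k$-simplices with all vertices in $S\cup U$, and put $\mathrm{vol}_k(S)=\sum_{i\in S}d_i^k$. For $i\in U$, evaluate $f_i^k$ and $R_i$ at the step that causes its activation, and set

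$$a_i^k=d_i^kf_i^k,\qquad b_i^k=d_i^k-a_i^k.$$

The next lemma is the counting argument of [2, 5, 6], applied to one dimension at a time.

**Lemma 1.** *For every $k\ge1$,*

$$\sum_{i\in U}a_i^k\le F_k,\qquad kF_k\le\sum_{i\in U}b_i^k+\mathrm{vol}_k(S). \tag{5}$$

*Consequently,*

$$\sum_{i\in U}(ka_i^k-b_i^k)=(k+1)\sum_{i\in U}d_i^k\Big(f_i^k-\frac1{k+1}\Big)\le \mathrm{vol}_k(S). \tag{6}$$

*Proof.* A simplex counted by $a_i^k$ lies in $S\cup U$, and $i$ activates strictly after its other vertices. So each of the $F_k$ simplices is counted by at most one $a_i^k$. Each of its remaining vertices, of which there are at least $k$, is either a seed or counts the simplex in $b^k$. ∎

*Proof of the upper bound in Theorem 1.* Let $T\ge T^*$, and let $k$ attain the maximum, so that $\alpha_k>0$. For $i\in U$,

$$\alpha_k(1-f_i^k)\le1-R_i<\frac{k\,\alpha_k}{k+1}.$$

Thus $f_i^k>1/(k+1)$, and $ka_i^k-b_i^k$ is a positive integer. Equation (6) gives $|U|\le\mathrm{vol}_k(S)$. ∎

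### B. Ring complexes with prescribed exposures

We next show that any finite list of vertex types that balances Eq. (6) can be approximately realized. The construction is a cyclic lift, in the spirit of voltage graphs [12].

**Lemma 2.** *Let $J$ be a finite set of types. Suppose that numbers $\omega_j^k>0$ and $\phi_j^k\in[0,1]$ satisfy*

$$\sum_{j\in J}\omega_j^k\Big(\phi_j^k-\frac1{k+1}\Big)=0\qquad(1\le k\le\kappa). \tag{7}$$

*For every $\varepsilon>0$ there are an integer $\ell$ and scales $\Lambda_k>0$ such that, for each $N>3\ell$, there is a rotation-invariant clique complex $Y$ on $J\times\mathbb Z_{\kappa+1}\times\mathbb Z_N$ with the following properties. We call the three coordinates type, color and position.*

1. *Each simplex has distinctly colored vertices and lies within $\ell+1$ consecutive positions. Each vertex lies in a $\kappa$-simplex.*
2. *A vertex of type $j$ has $|d^k/(\Lambda_k\omega_j^k)-1|<\varepsilon$ for all $k\le\kappa$.*
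3. *Once the $\ell$ positions preceding it are active, it has $f^k>\phi_j^k-\varepsilon$ for all $k\le\kappa$.*

*Proof.* For each $k$, the numbers $h_j^k=\omega_j^k\phi_j^k$ and $\bar h_j^k=\omega_j^k(1-\phi_j^k)$ are nonnegative and satisfy $\sum_j\bar h_j^k=k\sum_jh_j^k$. These conditions define a rational polyhedron, so we may replace the numbers by arbitrarily close rationals that still satisfy them. Let $Q$ be a common denominator, and put $\Lambda_k=QL^{\kappa-k}$ for a large integer $L$.

For each $k$, form a list of tuples $(j_0,\dots,j_k)$ in which each type $j$ occurs $\Lambda_kh_j^k$ times in place $0$ and $\Lambda_k\bar h_j^k$ times in the other places combined. The balance equation makes this possible. Each entry of the list, together with each color $c$, defines a *template* with *slots* $(j_r,c+r)$, $0\le r\le k$.

Give slot $0$ of every template the delay $s_0=0$. Give all other slots of all templates distinct powers of $4$ as delays, and let $\ell$ be the largest. For each template and each $\theta\in\mathbb Z_N$, include the *generator*

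$$\{(j_r,\ c+r,\ \theta-s_r):0\le r\le k\}$$

and all its faces. This defines $Y$, and property 1 holds because $h_j^\kappa+\bar h_j^\kappa>0$.

Consider a closed walk of length two or three, with each step assigned to a generator containing it. Each step changes the position by a difference of two delays. The total change is $0$ modulo $N$ and has absolute value at most $3\ell<N$, so it is zero. It is also a combination of distinct powers of $4$ with integer coefficients in $[-3,3]$. All coefficients therefore vanish, since the lowest nonzero one would have to be divisible by $4$.

A template used by exactly one step would leave a coefficient $\pm1$. As there are at most three steps, they all use the same template. Two generators of one template that share a vertex are equal, because the vertex's color determines its slot and hence $\theta$. So all steps use the same generator. It follows that each edge lies in exactly one generator, and that this generator contains every triangle of the graph through that edge. Thus $Y$ is a clique complex.

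A vertex of type $j$ occupies slot $0$ in exactly $\Lambda_kh_j^k$ generators of dimension $k$, and another slot in exactly $\Lambda_k\bar h_j^k$. Higher-dimensional generators contribute $O(\Lambda_k/L)$ further $k$-simplices. In a generator where the vertex occupies slot $0$, all other vertices lie in the preceding $\ell$ positions. Properties 2 and 3 follow by taking the rational approximation close enough and then $L$ large enough. ∎

*Proof of the lower bound in Theorem 1.* Take $J=\{1,\dots,\kappa\}$ and a large number $\Omega$. For $j\ne k$, set $\omega_j^k=\phi_j^k=1$. For $j=k$, set

$$\omega_k^k=\Omega,\qquad \phi_k^k=\frac1{k+1}\Big(1-\frac{k(\kappa-1)}{\Omega}\Big).$$

Equation (7) holds, and

$$\sum_k\alpha_k\phi_j^k=1-\frac{j\,\alpha_j}{j+1}-O(1/\Omega).$$

Given $T<T^*$, we can therefore choose $\Omega$, $\varepsilon$ and $\eta>0$, independently of $N$, so that

$$R_y\ge T+\eta\quad\text{for every vertex } y \text{ of } Y \text{ whose preceding } \ell \text{ positions are active.} \tag{8}$$

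Seeding $\ell$ consecutive positions then saturates $Y$. Neither the degrees nor the seed size depend on $N$. ∎

### C. The ceiling under bounded heterogeneity

*Proof of Theorem 2.* On $[0,\min\{A,B\})$ we have $p>g$ and $q>0$. Both $g/p$ and $g/q$ increase continuously and strictly from zero. At the right endpoint, either $q\to0$ or $g/p\to1$. Hence Eq. (4) defines a continuous increasing bijection from this interval onto $[1,\infty)$.

Suppose first that $T\ge T_{\rm ch}+g$. For $i\in U$, put

$$x_i=(1-\Delta)\big(f_i^1-\tfrac12\big)\in[-A,A],\qquad y_i=\Delta\big(f_i^2-\tfrac13\big)\in[-B/2,B].$$

Then $x_i+y_i>g$. Let $\lambda=1-g/p$, so that $\lambda H=1+g/q$. We claim that $x_i+\lambda r y_i>0$ for every $r\in[1,H]$.

- If $0\le y_i\le p$, then $x_i+\lambda ry_i\ge x_i+\lambda y_i>g-gy_i/p\ge0$.
- If $y_i>p$, then $p<B$, so $p=A+g$ and $\lambda p=A$. Thus $x_i+\lambda ry_i>-A+\lambda p=0$.
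- If $y_i<0$, then $y_i\ge-q$, because $y_i\ge-B/2$ and $y_i>g-A$. Thus $x_i+\lambda ry_i\ge x_i+\lambda Hy_i>g+gy_i/q\ge0$.

Apply the claim with $r=r_i/r_{\min}$, where $r_{\min}=\min_i r_i$, and multiply by $d_i^1$. This gives

$$d_i^1x_i+\frac{\lambda}{r_{\min}}\,d_i^2y_i>0.$$

For a fixed degree bound $D$, the left side takes only finitely many values, so it is at least some $\delta>0$. By Eq. (6) and $1/r_{\min}\le D$, its sum over $U$ is $O(|S|)$. Hence $T$ is not sustained.

Now suppose that $T<T_{\rm ch}+g$. If $H=1$, the channels sustain $T$. Otherwise choose $H'\in(1,H)$ whose solution of Eq. (4) still satisfies $T<T_{\rm ch}+g$, and let $g,p,q$ now refer to $H'$. Use the following two types.

| $\omega^1$ | $\omega^2$ | $(1-\Delta)(\phi^1-\frac12)$ | $\Delta(\phi^2-\frac13)$ |
|---|---|---|---|
| $g+q$ | $g+q$ | $g-p$ | $p$ |
| $p-g$ | $H'(p-g)$ | $g+q$ | $-q$ |

The definitions of $p$ and $q$ place every $\phi^k$ in $[0,1]$. Equation (7) is immediate for $k=1$. For $k=2$ it reads $(g+q)p=H'(p-g)q$, which is Eq. (4). Both types have $\sum_k\alpha_k\phi^k=T_{\rm ch}+g$, and their ratios $\omega^2/\omega^1$ differ by the factor $H'<H$. For small $\varepsilon$, Lemma 2 gives complexes in $\mathcal X_H$ that sustain $T$. ∎

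### D. Simulating a cascade inside a manifold

A join of $\kappa+1$ long paths has dimension $2\kappa+1$ and contains a large complete $(\kappa+1)$-partite complex. This familiar fact is closely related to the neighborliness of cyclic polytopes [13]. We use it to represent each vertex of $Y$ by a long path.

Let $\mathcal E$ be a set of edges of a complex $K$ such that any two of them lying in a common simplex are disjoint. To *stretch* $\mathcal E$, replace each $e\in\mathcal E$ by a path $P_e$ with the same endpoints and at least one interior vertex. A simplex of $K$ is a join $e_1*\dots*e_r*\tau$, where $e_1,\dots,e_r$ are its edges in $\mathcal E$. Replace it by $P_{e_1}*\dots*P_{e_r}*\tau$. The result is a subdivision of $K$. The *carrier* of an old vertex is that vertex, and the carrier of an interior vertex of $P_e$ is $e$.

**Lemma 3.** *A set $\sigma$ of vertices is a simplex of the stretched complex if and only if the union of its carriers is a simplex of $K$ and each $\sigma\cap P_e$ is empty, a vertex or an edge of $P_e$. Stretching preserves clique complexes.*

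*Proof.* Every face of one of the displayed joins meets both conditions. Conversely, a set meeting them is a face of the join that replaces the union of its carriers. If $K$ is a clique complex, both conditions can be checked on pairs of vertices. ∎

The last assertion is standard for edge subdivisions [14].

*Proof of Theorem 3.* We use the ring complexes $Y$ satisfying Eq. (8). All implied constants depend only on the weights, $T$ and $D$. Note that $n<D$.

**Step 1: route the ring through the manifold.** Let $X_1$ be the barycentric subdivision of $X$. It is a clique complex. Each vertex has a rank in $\{0,\dots,n\}$, the dimension of the face it represents, and each facet has one vertex of each rank.

For $0\le c\le\kappa$, call an edge with ranks $2c$ and $2c+1$ a *rail of color $c$*. This uses $n\ge2\kappa+1$. Each facet contains exactly one rail of each color, and these rails are disjoint. Two facets sharing an $(n-1)$-face have the same rails in all but at most one color.

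Traverse a spanning tree of the facet adjacency graph. This gives a cyclic sequence $\Phi_1,\dots,\Phi_{m_0}$ of successively adjacent facets in which every facet occurs between $1$ and $n+1$ times. Take $N=3\ell m_0$, and cut $\mathbb Z_N$ into $m_0$ consecutive *blocks* of $3\ell$ positions. For a vertex $y$ of $Y$ with color $c$ in block $m$, let $\pi(y)$ be the rail of color $c$ in $\Phi_m$.

The map $\pi$ sends each simplex of $Y$ injectively to the rails of one facet. Indeed, the simplex meets at most two consecutive blocks. Their facets differ in at most one rail color, and the simplex has at most one vertex of that color. Choose the facet of that vertex's block, or either facet if there is no such vertex.

For each rail $\rho$, we also introduce a *helper* symbol $z_\rho$, with $\pi(z_\rho)=\rho$. Each rail has $O(1)$ preimages under $\pi$.

**Step 2: represent vertices by edges.** Stretch each rail $\rho$ into a path of bounded length containing pairwise disjoint edges $e_y$, one for each $y\in\pi^{-1}(\rho)$, none of which touches the ends of the path. Call these edges *segments*, and call the new complex $X_2$.

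For a set $\sigma$ of vertices of $Y$ and helpers, put $e_\sigma=\bigcup_{y\in\sigma}e_y$. By Lemma 3, $e_\sigma$ is a simplex of $X_2$ exactly when $\pi$ sends $\sigma$ injectively to the rails of one facet.

**Step 3: remove unwanted adjacencies.** Consider each nonadjacent pair $y,y'$ of vertices of $Y$ for which $e_y\cup e_{y'}$ is a simplex of $X_2$. Select one edge between $e_y$ and $e_{y'}$. Bisect the selected edges one at a time to obtain a clique complex $X_3$. A bisection destroys exactly the simplices containing the bisected edge. Since $Y$ is a clique complex, we obtain:

> **(P1)** The set $e_\sigma$ is a simplex of $X_3$ exactly when $\pi$ sends $\sigma$ injectively to the rails of one facet and the non-helper part of $\sigma$ is a simplex of $Y$ or is empty. In particular, a set $\sigma$ of vertices of $Y$ satisfies $e_\sigma\in X_3$ if and only if $\sigma\in Y$.

We also need the following property.

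> **(P2)** For every vertex $v$ of $X_3$, there are $\kappa$ segments that avoid $v$ and form a simplex together with $v$.

To prove it, suppose first that $v$ is a vertex of $X_2$. It lies in some facet of $X_1$, and on at most one rail of that facet. Take the helper segments on $\kappa$ other rails of the facet. With $v$ they form a simplex of $X_2$. This simplex contains no selected edge, because no selected edge touches a helper segment.

Otherwise, $v$ bisects an edge between some $e_y$ and $e_{y'}$. Choose a facet containing their two rails, and let $\zeta$ be the set of helpers of its other $\kappa-1$ rails. The simplex $e_y\cup e_{y'}\cup e_\zeta$ of $X_2$ contains exactly one selected edge, so it survives until that edge is bisected. The bisection creates the simplex $\{v\}\cup e_y\cup e_\zeta$, which contains no selected edge and so persists. This proves (P2).

Each facet of $X_1$ now contains $O(1)$ vertices. Hence $X_3$ has maximum degree $O(1)$.

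**Step 4: lengthen the segments.** Let $W$ be a large integer, and put $w=\lceil W^{1-1/(2\kappa)}\rceil$. Stretch each segment $e_y$ with $y$ in $Y$ into a path with $W$ interior vertices, called *heavy*. Stretch each helper segment into a path with $w$ interior vertices, called *medium*. Call the vertices of $X_3$ *light*. The resulting clique complex is $X^*$.

By Lemma 3, each vertex $x$ has $O(1)$ light neighbors, and its other neighbors lie on $O(1)$ of these paths. Two vertices of one path can share a simplex only if they are consecutive. For $k\le\kappa$, we therefore have the following counts of $k$-simplices containing $x$.

- Only $O(W^{k-1})$ contain a light vertex other than $x$, or two interior vertices of one path.
- Only $O(wW^{k-1})$ contain a medium vertex other than $x$.

Every remaining $k$-simplex consists of $x$ and $k$ heavy vertices on distinct paths, none of which has $x$ in its interior.

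Suppose $x$ is a heavy vertex on the path of $y$. By (P1), there are exactly $W^kd_y^k$ such remaining simplices, where $d_y^k\ge1$ is computed in $Y$. There are $W^k$ of them for each $k$-simplex of $Y$ at $y$. Regard a vertex of $Y$ as active when all heavy vertices on its path are active. Then

$$R_x\ge R_y-O(w/W), \tag{9}$$

where $R_y$ is computed in $Y$. For large $W$, the error is less than $\eta$.

**Step 5: run the cascade.** Let $v$ be an original vertex of $X$, and choose $m$ with $v\in\Phi_m$. Since $v$ has rank $0$, it is an endpoint of the rail of color $0$ in $\Phi_m$, and it lies on no segment. For every $y$ of nonzero color in block $m$, the set $\{v\}\cup e_y$ is a simplex of $X_2$ with no selected edge. So cluster seeding at $v$ activates all heavy vertices on the paths of these $y$.

A vertex of $Y$ with color $0$ in the middle $\ell$ positions of the block now has all its neighbors in $Y$ active, so its exposure is $1$. By Eq. (9), its heavy vertices activate. Thus $\ell$ consecutive positions are active. Equations (8) and (9) carry the cascade around the ring and activate every heavy vertex.

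Next, let $x$ be a medium vertex on the path of $z_\rho$. Choose a block whose facet contains $\rho$. This block contains a $\kappa$-simplex of $Y$, namely any one through a vertex in its middle third. Replace the vertex that has the color of $\rho$ by $z_\rho$. By (P1), for each $k\le\kappa$, the vertex $x$ lies in at least $W^k$ simplices of dimension $k$ whose other vertices are all heavy. It lies in only $O(wW^{k-1})$ others. So $R_x\ge1-O(w/W)$, and every medium vertex activates when $W$ is large.

Finally, by (P2), a light vertex now lies in at least $w^k\ge W^{k-1/2}$ active $k$-simplices. It lies in only $O(W^{k-1})$ inactive ones. Its exposure is $1-O(W^{-1/2})$, so it also activates.

A single $W$, depending only on the weights, $T$ and $D$, meets all these requirements. This gives the bounds on the degree and on the number of pieces. ∎

### E. Rigidity and face numbers

We use two known results.

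**Rigidity (Kalai [15]).** The graph of a triangulated 3-sphere is generically infinitesimally rigid in $\mathbb R^4$. That is, for generic positions $\mathbf p_u$, every velocity assignment satisfying $\langle\mathbf v_u-\mathbf v_{u'},\mathbf p_u-\mathbf p_{u'}\rangle=0$ on all edges $uu'$ has the form $\mathbf v_u=G\mathbf p_u+\mathbf t$ with $G$ skew-symmetric.

**Grünbaum–Kalai–Sarkaria inequality (Adiprasito [16, Remark 1.1]).** Let $M'$ be an orientable triangulated manifold of dimension $2k$, with $k$-th Betti number $\beta_k(M')$. The face numbers of any subcomplex satisfy

$$F_k\le(k+2)F_{k-1}+\binom{2k+1}{k}\beta_k(M'). \tag{10}$$

*Proof of Theorem 4.* We may assume that $M$ is orientable. Otherwise, lift the triangulation and the seed to the orientable double cover. Exposures depend only on vertex stars, so the cascade lifts as well.

**Part (a), $n\le3$.** We show that $f_i^2\le f_i^1$. For $n=1$ there are no triangles. For $n=2$ the link of $i$ is a cycle, so $a_i^2\le a_i^1$ and $d_i^2=d_i^1$. For $n=3$ the link is a triangulated 2-sphere, so $d_i^2=3d_i^1-6$. If $a_i^1\ge3$, planarity gives

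$$f_i^2\le\frac{3a_i^1-6}{3d_i^1-6}\le f_i^1.$$

If $a_i^1\le2$, use $a_i^2\le a_i^1$ and $d_i^2\ge d_i^1$.

Thus $R_i>1/2$ forces $a_i^1>b_i^1$, and Eq. (6) gives $|U|\le\mathrm{vol}_1(S)$.

**Part (a), $n=4$.** Put

$$\bar a_i=(1-\Delta)\,a_i^1+\frac\Delta4\,a_i^2.$$

We claim that every $i\in U$ satisfies

$$\bar a_i>b_i^1. \tag{11}$$

The link of $i$ is a 3-sphere with $a_i^1$ active and $b_i^1$ inactive vertices. Exactly $b_i^2$ of its edges meet an inactive vertex. The claim is clear if $b_i^1=0$, so assume $b_i^1>0$.

First suppose that $a_i^1\ge4$. We show that $b_i^2\ge4b_i^1$. Place the link generically in $\mathbb R^4$, and give its active vertices velocity zero. The edge conditions are $b_i^2$ linear equations in the $4b_i^1$ remaining velocity coordinates. By rigidity, any solution has the form $G\mathbf p+\mathbf t$. It vanishes at four affinely independent points, so $G$ has rank at most one. A skew-symmetric matrix has even rank, so $G=0$ and then $\mathbf t=0$. The system has only the zero solution, which proves $b_i^2\ge4b_i^1$.

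Let $\psi(x)=x/(x+b_i^1)$. We have $f_i^1=\psi(a_i^1)$ and $f_i^2\le\psi(a_i^2/4)$. Since $\psi$ is concave,

$$\tfrac12<R_i\le\psi(\bar a_i),$$

which gives Eq. (11).

Now suppose that $a_i^1\le3$. A triangulated 3-sphere has at least five vertices and ten edges, so $f_i^2\le3/10$. Activation then requires $f_i^1>1/2$, which forces $a_i^1=3$ and $b_i^1=2$. The link is the boundary of a 4-simplex, so $a_i^2=3$ and $R_i=3/5-3\Delta/10$. Hence $\Delta<1/3$, and $\bar a_i=3-9\Delta/4>2$. This proves the claim.

For fixed $D$ and $\Delta$, the quantity $\bar a_i-b_i^1$ takes finitely many values, so it is at least some $\delta>0$ on $U$. Apply Eq. (10) to the subcomplex induced by $S\cup U$ to get $F_2\le4F_1+10\beta_2(M)$. Equation (5) then yields

$$\delta|U|\le(1-\Delta)F_1+\frac\Delta4F_2-\big(F_1-\mathrm{vol}_1(S)\big)\le\mathrm{vol}_1(S)+\frac52\beta_2(M).$$

This proves part (a). For cascades that saturate, the Dehn–Sommerville relation $F_2=4F_1-10F_0+10\chi(M)$ can replace Eq. (10).

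**Part (b).** Every subcomplex satisfies $F_\kappa\le(\kappa+2)F_{\kappa-1}+O(1)$, with a constant depending only on $M$ and $\kappa$. For $n=2\kappa$ this is Eq. (10). For smaller $n$, apply Eq. (10) to a product triangulation of $M\times S^{2\kappa-n}$, which contains the given triangulation as a subcomplex.

Suppose that $T$ is sustained. Take a sequence of cascades with bounded degrees and seeds for which $\Sigma=\sum_{i\in U}d_i^\kappa\to\infty$. Every $(\kappa-1)$-simplex lies in a $\kappa$-simplex, so $d_i^{\kappa-1}\le\kappa d_i^\kappa$. For $i\in U$, it follows that

$$(1-T)\,d_i^\kappa>(1-R_i)\,d_i^\kappa\ge\alpha_\kappa b_i^\kappa+\frac{\alpha_{\kappa-1}}{\kappa}\,b_i^{\kappa-1}.$$

By Eq. (5), $\sum_{i\in U}b_i^\kappa\ge\Sigma-F_\kappa$, and

$$\sum_{i\in U}b_i^{\kappa-1}\ge(\kappa-1)F_{\kappa-1}-O(1)\ge\frac{\kappa-1}{\kappa+2}F_\kappa-O(1).$$

Counting vertex–simplex incidences gives $(\kappa+1)F_\kappa\le\Sigma+O(1)$. Along a subsequence, $F_\kappa/\Sigma$ therefore tends to some $x\in[0,1/(\kappa+1)]$. Put

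$$\mu=\frac{(\kappa-1)\,\alpha_{\kappa-1}}{\kappa(\kappa+2)}>0.$$

Summing over $U$, dividing by $\Sigma$ and passing to the limit, we obtain

$$1-T\ \ge\ \alpha_\kappa(1-x)+\mu x\ \ge\ \min\Big\{\alpha_\kappa,\ \frac{\kappa\alpha_\kappa+\mu}{\kappa+1}\Big\}.$$

The right side does not depend on $T$ or on the degree bound, and it is strictly larger than $\kappa\alpha_\kappa/(\kappa+1)=1-T^*$. ∎
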